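# Nonparametric In-Context Inference via Moment Calibration: A Staircase of Optimal Critical Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of an in-context predictor for the noise-free regression function is never observed, and it is usually much smaller than the noise. We ask how short an honest confidence interval for this function can be when it is calibrated on the residuals of $B$ tasks with $T$ held-out queries each. We construct a calibrator with finite-sample coverage for every predictor and task distribution with sub-Gaussian residuals and an error that is mean-square Hölder at the query. For errors with a single spatial scale, the calibrator recovers a finite number $k$ of even moments, and its critical value solves the corresponding moment problem. Under Gaussian noise, an independence condition and enough queries, no honest symmetric interval calibrated on residuals has a smaller constant.

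We verify these conditions for near-Bayes predictors in a latent Gaussian process model with polynomial spectral decay and context size $n$. Let $T=n^\tau$ with $\tau$ in an explicit interval below one, and let $B$ exceed an explicit power of $n$. Away from its jumps, the optimal critical value is determined by $k=\lfloor \log B/(2\log(n/T))\rfloor$. At level 95% it equals $4.47, 2.68,\ldots$, and it exceeds $1.96$ by order $k^{-1/2}$. With $T=n^{1-o(1)}$, polynomially many tasks give honest intervals asymptotically as short as the oracle Bayes interval. In the same model, no honest confidence set of any form achieves this from polynomially many tasks of total length $n^\tau$ each, $\tau<1$.

## 1 Introduction

In in-context learning (ICL), a predictor is trained once on many tasks and then handles a new task from a labelled sample, called the context (Brown et al., 2020). When tasks come from a common distribution, the best such predictor is the posterior mean (Xie et al., 2022; Müller et al., 2022), and nonparametric rates are increasingly well understood (Ching et al., 2026). Shang, Hu, Yang and Li (2026) turned to inference. They treat the posterior mean $M_*$ as a function of the empirical measure of the context, estimate it by measure-indexed kernel ridge regression, and derive intervals from a normal limit.

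Two questions remain. The first concerns the target. The user of a new task wants an interval for its regression function $f_{\rm new}(x)$. The confidence interval of Shang et al. is for $M_*$, and their prediction interval discards $f_{\rm new}(x)-M_*$ under a condition that makes it negligible. For a well-trained predictor, this difference is the leading error. Split conformal prediction handles any predictor (Lei et al., 2018), but it covers the noisy response, so its length does not shrink. Without assumptions, intervals for the regression function cannot shrink either (Barber, 2020), and on a single task they cannot adapt to smoothness (Low, 1997). The second question concerns the critical value. Recent proposals for pretrained models use resampling or posterior approximations (Nagler and Rügamer, 2025; Shi et al., 2026; Braun et al., 2026). It has not been known whether other tasks can ever justify the normal quantile, or what should replace it when they cannot.

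This paper answers both questions for calibration on held-out residuals. We construct an interval for $f_{\rm new}(x)$ that needs no refitting and is honest in finite samples under a tail bound and a local smoothness bound. We then find its exact asymptotic length. Suppose the error has size $\rho$ and varies on the spatial scale $\ell$. One task measures it with signal-to-noise ratio $\mathrm{snr}=T\ell^d\rho^2$, and $B$ tasks reveal its moment of order $r$ when $B\,\mathrm{snr}^r$ is large. With Gaussian noise, enough queries and an independence condition satisfied by Gaussian process posteriors, they reveal nothing further about its law. Once $B$ is large enough to exclude hidden fine-scale error, the optimal critical value is therefore the largest quantile compatible with finitely many moments. It is a step function of $\log B/\log(1/\mathrm{snr})$.

In a latent Gaussian process model, this gives a complete phase diagram for $T$ in an explicit range, apart from the boundaries between phases. The diagram shows that tasks cannot replace queries. In one example, $n^{0.26}$ tasks with $n/\log n$ queries each justify the value $1.96$, while no polynomial number of tasks with $\sqrt n$ queries each does. We also prove a lower bound for arbitrary confidence sets that see all the raw data from short tasks.

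The closest earlier work is that of Armstrong, Kolesár and Plagborg-Møller (2022). They build robust empirical Bayes intervals from an analogous moment problem, with the number of moments chosen by the analyst. Ignatiadis and Wager (2022) optimize over all priors compatible with the data, as we do. Our results identify how many moments can be used, and show that using them is optimal, constant included. Several ingredients are classical:

- extremal moment problems (Isii, 1962; Karlin and Studden, 1966);
- unbiased estimation of even norms (Lepski et al., 1999);
- moment matching for Gaussian mixtures and tolerant testing (Heinrich and Kahn, 2018; Wu and Yang, 2020; Kania et al., 2025).

Golovkine et al. (2022) learn smoothness from many curves in order to estimate a new one. Li and Yang (2026) study identification limits for recalibration with few labels per question. In our setting each task may have many labels, and the limit is statistical.

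Section 2 describes the model and the calibrator. Section 3 gives the optimality theory and the Gaussian process example. Section 4 contains all proofs.

## 2 Calibration of an In-Context Predictor

### 2.1 Residual Models and Honesty

Let $\mathcal X=[-1/2,1/2]^d$ carry the uniform distribution $\mu$, and place the query at $x=0$. A task consists of a random function $f\sim F$ and observations $Y=f(X)+\varepsilon$ with $X\sim\mu$. The first $n$ observations form the context, with empirical measure $\widehat\pi_n$. Fix a predictor $\widehat M$, trained on separate tasks. Its error process, assumed jointly measurable, is
$$\Delta(x)=f(x)-\widehat M(\widehat\pi_n,x).$$

Each of $B$ independent calibration tasks has $T\ge2$ further observations, with residuals
$$R_i^b=\Delta_b(X_i^b)+\varepsilon_i^b,\qquad i\le T,\quad b\le B .$$
Let $\mathcal T_b$ be the $\sigma$-field generated by $f_b$ and its context. Given $\mathcal T_b$, the pairs $(X_i^b,R_i^b)$ are i.i.d., with $X_i^b\sim\mu$ and $\mathbb E[R_i^b\mid\mathcal T_b,X_i^b]=\Delta_b(X_i^b)$. The noise may be heteroscedastic, and its law is unknown. We call the joint law $Q$ of the error and these pairs a *model*. Every law of $\Delta$ arises from some predictor and task distribution, for instance with $\widehat M=0$.

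Write $\|\cdot\|_r$ for the $L^r(\mathbb P)$ norm, and $\|\cdot\|_{L^2}$, $\|\cdot\|_\infty$ for norms of functions on $\mathcal X$. Fix $s>0$.

**Assumption 1.** $\mathbb E[\exp(R^2/V)\mid X=x]\le2$ for all $x$.

**Assumption 2.** There is a random polynomial $P$ of degree less than $s$ such that $\|\Delta(x)-P(x)\|_2\le L|x|^s$ for all $x$.

Assumption 2 holds if $f$ and the prediction have $C^s$ norms with bounded second moments. Let $\mathcal Q(V,L)$ be the class of models satisfying both assumptions.

For a law $H$ on $\mathbb R$, put $q_a(H)=\inf\{c\ge0:H(|x|>c)\le a\}$. Let $q_\alpha(Q)$ be this quantile for the law of $\Delta(0)$, where $0<\alpha<1/2$ is fixed. A *calibrator* is a possibly randomized function $\tilde q$ of the pairs $(X_i^b,R_i^b)$. As in split conformal prediction, it does not see the contexts or the inside of $\widehat M$. It is *honest* if
$$\mathbb P_Q\{\tilde q\ge q_\alpha(Q)\}\ge1-\delta\qquad\text{for all }Q\in\mathcal Q(V,L).$$
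In words, with probability at least $1-\delta$ over the calibration tasks, the interval $\widehat M(\widehat\pi_n^{\rm new},0)\pm\tilde q$ covers $f_{\rm new}(0)$ with probability at least $1-\alpha$ over a new task and its context. This is the training-conditional guarantee of Vovk (2012), applied to a target that is not observed.

### 2.2 Moment Calibration

Let $K$ be a bounded kernel supported in $\mathcal X$, with integral one and vanishing moments of all positive orders less than $s$. Put $K_h=h^{-d}K(\cdot/h)$ and $\Delta_{h}=\int K_h\Delta$. Assumption 2 gives
$$\|\Delta_h-\Delta(0)\|_2\le C_KLh^s,\qquad C_K=\int|K(x)||x|^s\,dx. \tag{1}$$
Set
$$J=\Big\lceil\frac{\log_2(T\sqrt B)}{2s+d}\Big\rceil,\qquad h_*=2^{-J},\qquad \mathcal H=\{1,2^{-1},\ldots,h_*\},\qquad\Lambda=\frac{16(J+1)}\delta .$$

Let $w$ be one of the functions $K_h$ or $K_{h_*}-K_h$ with $h\in\mathcal H$, and let $r\le T$ be a positive even integer. In each task, form $r$ disjoint blocks of $\lfloor T/r\rfloor$ queries. Let $Z^b_{w,r}$ be the product of the $r$ block averages of $w(X)R$. Its conditional mean is $(\int w\Delta_b)^r$. Define
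$$\widehat a_{w,r}=\Big(\frac1B\sum_bZ^b_{w,r}\Big)_+^{1/r},\qquad e_{w,r}=4^r\|w\|_{L^2}\sqrt{\frac{2r\Lambda V\log(\Lambda B)}{T}}\;B^{-1/(2r)} .$$

Let $\mathcal G_h$ be the set of laws $H$ such that
$$\Big|\Big(\int x^rdH\Big)^{1/r}-\widehat a_{K_h,r}\Big|\le e_{K_h,r}\qquad\text{for all even }r\le T .$$
The part of the error that is finer than $h$ is controlled by
$$\widehat u_h=\widehat a_{K_{h_*}-K_h,2}+e_{K_{h_*}-K_h,2}+2C_KLh_*^s/\sqrt\delta .$$
With $\alpha'=\alpha-\sqrt{\log(8/\delta)/(2B)}$, the *moment calibrator* is
$$\widehat q=\min_{h\in\mathcal H}\ \inf_{0<\eta<\alpha'}\Big\{\sup_{H\in\mathcal G_h}q_{\alpha'-\eta}(H)+\frac{\widehat u_h}{\sqrt\eta}\Big\}. \tag{2}$$
An empty infimum is $+\infty$ and an empty supremum is $0$. The inner problem is a univariate moment problem, of the kind that Bertsimas and Popescu (2005) solve by semidefinite programming. We have not tuned the numerical constants.

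**Theorem 1.** *The calibrator $\widehat q$ is honest over $\mathcal Q(V,L)$ for all $n$, $T\ge2$, $B\ge1$ and $\delta\in(0,1)$.*

## 3 Asymptotic Properties

Throughout this section, $G$ is a symmetric sub-Gaussian law with a positive density. We write $z=z_{1-\alpha/2}$ for the normal quantile.

### 3.1 Moment Critical Values

For $k\ge1$ and $c>0$, let $\Pi_k(c)$ be the supremum of $H(|x|\ge c)$ over symmetric, finitely supported laws $H$ whose moments agree with those of $G$ through order $2k$.

**Lemma 1.**

*(a) $\Pi_k(c)$ is the minimum of $\int p\,dG$ over even polynomials $p$ of degree at most $2k$ with $p(x)\ge 1\{|x|\ge c\}$ for all $x$.*

*(b) $\Pi_k$ is continuous, and strictly decreasing where it is below one. The equation $\Pi_k(c)=\alpha$ has a unique solution $c_k$.*

*(c) $c_k>q_\alpha(G)$ for every $k$, and $c_k\downarrow q_\alpha(G)$.*

*(d) If $G=N(0,1)$, then $c_k-z\asymp k^{-1/2}$ and $c_1=\alpha^{-1/2}$. For $\alpha\le1/3$, also $c_2^2=1+\sqrt{2(1-\alpha)/\alpha}$.*

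For Gaussian $G$ and $\alpha=0.05$, this gives $c_1\approx4.47$ and $c_2\approx2.68$.

### 3.2 Optimal Length

Consider a sequence of models indexed by $n$, with an error size $\rho=\rho_n>0$ and a spatial scale $\ell=\ell_n\le1$. Put
$$\mathrm{snr}=T\ell^d\rho^2,\qquad \omega=(T\sqrt B)^{-s/(2s+d)} .$$
Whenever we use $\widehat q$, we take
$$B,T\to\infty,\qquad\log T=O(\log B),\qquad\delta\to0,\qquad\log(1/\delta)=o(\log B). \tag{3}$$
The choice $\delta=1/\log B$ is allowed. The next assumption says that the error has a single scale. It is used only to compute the length, and plays no part in coverage.

**Assumption 3.** $\Delta(0)/\rho\to G$ in distribution, and $\sup_x\|\Delta(x)\|_r=O(\rho)$ for every $r$. For every sequence $\eta_n\to0$,
$$\sup_{|x|\le\eta_n\ell}\|\Delta(x)-\Delta(0)\|_2=o(\rho).$$

**Theorem 2.** *Suppose that the models lie in $\mathcal Q(V,L)$ and that Assumption 3 and (3) hold. Let $k\ge1$. If, for some $\zeta\in(0,1)$,*
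$$\rho\ge B^{\zeta}\omega\qquad\text{and}\qquad B\,\mathrm{snr}^{2k}\ge B^\zeta,$$
*then $\widehat q\le(c_k+o_{\mathbb P}(1))\rho$.*

The calibrator is not given $\rho$, $\ell$, $G$ or $k$. For the converse, we assume that the value at the query can be separated from the rest of the error. For a Gaussian process, this separation is the regression of the process on its value at zero.

**Assumption 4.** $\Delta=\xi g+g_0$, where $\xi\sim G$ is independent of the random functions $(g,g_0)$. In probability, $g(0)/\rho\to1$ and $g_0(0)/\rho\to0$. Almost surely, $\|g\|_\infty\le C\rho$ and $\|g\|_{L^2}^2\le C\rho^2\ell^d$.

**Theorem 3.** *Suppose that the noise is $N(0,\sigma^2)$ and independent of everything else, that the models lie in $\mathcal Q(V/4,L/2)$, and that $\rho\to0$. Let $\tilde q$ be any calibrator that is honest over $\mathcal Q(V,L)$, with $\delta$ fixed or varying.*

*(a) If Assumption 4 holds, $k\ge1$, and*
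$$B\,\mathrm{snr}\,\max(\mathrm{snr},\rho^2)^{2k+1}\to0,$$
*then $\mathbb P(\tilde q\le c\rho)\le\delta+o(1)$ for every $c<c_k$. If honesty is weakened to marginal coverage $1-\alpha$ over $\mathcal Q(V,L)$, then still $\liminf\mathbb P(\tilde q>c\rho)>0$.*

*(b) If $\rho=o(\omega)$ and $T\rho^{d/s}\ge1$, then $\mathbb P(\tilde q\le c\rho)\le\delta+o(1)$ for every $c<\infty$.*

The two theorems match when $T\ell^d\ge1$, because then $\mathrm{snr}\ge\rho^2$. Suppose their remaining assumptions hold, $\rho\ge B^\zeta\omega$, and $\log B/(2\log(1/\mathrm{snr}))$ tends to a finite non-integer $\kappa>1$. Then
$$\widehat q/\rho\ \to\ c_{\lfloor\kappa\rfloor}\quad\text{in probability,} \tag{4}$$
and no honest calibrator has a smaller limit. These lower bounds hold at each sequence of models satisfying the assumptions. They are not merely worst-case bounds.

Much of ICL theory uses one query per task. If the noise law is known and the query is random, the same staircase appears with no smoothness assumption. Let $\Theta=\Delta(X)$, and suppose each task gives one pair $(X,R)$ with $R=\Theta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent and $\sigma$ is known. Honesty now refers to the quantile of $|\Theta|$ and is required for all joint laws of $(X,\Theta)$.

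**Theorem 4.** *In this model there is an honest calibrator $\widehat q_1$ with the following properties. Let $k\ge1$, $B\to\infty$ and $\rho\to0$.*

*(a) Suppose $\delta$ is as in (3), $\Theta/\rho\to G$ in distribution with all moments, and $B\rho^{4k}\ge B^\zeta$ for some $\zeta>0$. Then $\widehat q_1\le(c_k+o_{\mathbb P}(1))\rho$.*

*(b) Suppose $\Theta=\xi g+g_0$, where $\xi\sim G$ is independent of $(X,g,g_0)$, $|g|\le C\rho$, and $g/\rho\to1$, $g_0/\rho\to0$ in probability. If $B\rho^{4k+4}\to0$, then every honest calibrator satisfies $\mathbb P(\tilde q\le c\rho)\le\delta+o(1)$ for all $c<c_k$.*

### 3.3 Example: A Latent Gaussian Process

We take a stationary instance of the latent Gaussian process model of Shang et al. (2026). Let $d/2<s<t$ and
$$f=f_*+\sum_{j\in\mathbb Z^d}\sqrt{\lambda_j}\,\theta_je_j,\qquad\lambda_j=\lambda_{-j}\asymp(1+|j|)^{-2t-d}.$$
Here $f_*$ is deterministic and the $\theta_j$ are independent standard normal variables. The $e_j$ form the real trigonometric basis, with $e_j$ and $e_{-j}$ the cosine and sine of frequency $j$. The noise is $N(0,\sigma^2)$. Put
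$$\rho^2=\sum_j\frac{\lambda_j}{1+n\lambda_j/\sigma^2}\asymp n^{-2t/(2t+d)},\qquad\ell=n^{-1/(2t+d)} .$$
The oracle Bayes interval is centred at the posterior mean $M_*(\widehat\pi_n,0)$ and has half-width $(z+o_{\mathbb P}(1))\rho$.

Call $\widehat M$ *near-Bayes* if its models lie in $\mathcal Q(V/4,L/2)$ and
$$\sup_x\|\widehat M(\widehat\pi_n,x)-M_*(\widehat\pi_n,x)\|_r=o(\rho)\qquad\text{for every }r.$$

**Lemma 2.** *$M_*$ is near-Bayes if $V$ and $L$ are sufficiently large constants. Every near-Bayes predictor satisfies Assumptions 3 and 4, and the conditions on $\Theta$ in Theorem 4, with $G=N(0,1)$. Moreover, $\mathrm{snr}\asymp T/n$.*

**Theorem 5.** *Let $\widehat M$ be near-Bayes and let $\delta$ be as in (3). Let $T=n^{\tau+o(1)}$ and $B=n^{\beta+o(1)}$, where $\beta>0$ and $td/(s(2t+d))<\tau\le1$. Define*
$$\beta_0=2(1-\tau)+\frac{2d(t-s)}{s(2t+d)} .$$

*(a) If $\beta<\beta_0$, every honest calibrator has $\tilde q/\rho\to\infty$ in probability.*

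*(b) If $\beta>\beta_0$ and $2k(1-\tau)<\beta<2(k+1)(1-\tau)$, then $\widehat q/\rho\to c_k$ in probability.*

*(c) If $\beta>\beta_0$ and $\tau=1$, then $\widehat q/\rho\to z$ in probability.*

*In (b) and (c), no honest calibrator has a smaller limit.*

The range of $\tau$ is nonempty because $s>d/2$. For $d=s=1$, $t=3/2$ and $\alpha=0.05$, the theorem gives the following values.

| Queries per task | Number of tasks $B=n^\beta$ | Optimal critical value |
|---|---|---|
| $\sqrt n$ | $\beta<5/4$ | $\infty$ |
| $\sqrt n$ | $5/4<\beta<2$ | $4.47$ |
| $\sqrt n$ | $2<\beta<3$ | $2.68$ |
| $\sqrt n$ | $k<\beta<k+1$, $k\ge3$ | $c_k=1.96+\Theta(k^{-1/2})$ |
| $n/\log n$ | $\beta<1/4$ | $\infty$ |
| $n/\log n$ | $\beta>1/4$ | $1.96$ |

For fixed $\tau<1$ in the stated range, Lemma 1(d) shows that coming within a small $\eta$ of the normal quantile takes $(n/T)^{\Theta(\eta^{-2})}$ tasks. For $\tau=1$, there is a direct jump from unbounded relative length to oracle length. Above the jump, a user whose Gaussian process prior is correct loses nothing asymptotically, and keeps coverage under every other prior that yields a model in $\mathcal Q(V,L)$.

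The exact constants in Theorem 5 concern symmetric intervals calibrated on residuals. A method that also uses the calibration contexts and the form of the predictor may do better. The last theorem shows that short tasks rule out oracle length for every method.

**Theorem 6.** *Let $F$ be the Gaussian prior above. Suppose there are $B\le n^\beta$ training tasks with $m\le n^\tau$ observations each, for fixed $\beta<\infty$ and $\tau<1$. Let $\mathcal C\subset\mathbb R$ be any measurable set computed from these data and a new context of size $n$. Suppose that $\mathcal C$ covers $f_{\rm new}(0)$ with marginal probability at least $1-\alpha-o(1)$, uniformly over priors $F'$ that have the same mean and covariance as $F$ and satisfy $dF'/dF\le2$. Then under $F$ the Lebesgue measure of $\mathcal C$ cannot satisfy $|\mathcal C|\le(2z+o_{\mathbb P}(1))\rho$, even along a subsequence.*

With $\widehat M=M_*$ and $V,L$ large, all these priors give models in $\mathcal Q(V,L)$, since expectations of nonnegative variables at most double. Theorem 5(c) therefore supplies such a set when tasks have length $n+n^{1-o(1)}$. We have not determined the optimal constant in Theorem 6, nor the behaviour at the boundary exponents in Theorem 5.

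## 4 Appendix: Proofs

The letter $C$ denotes constants that do not depend on $n$, $T$ or $B$. The standard normal density is $\phi$.

### 4.1 Proof of Theorem 1

**Lemma 3.** *Let $r\ge2$ be even, let $x_1,\ldots,x_B$ be real, and let $\Lambda\ge1$. Let $Z_1,\ldots,Z_B$ be independent, with $\mathbb EZ_b=x_b^r$ and $\operatorname{Var}Z_b\le(x_b^2+v)^r-x_b^{2r}$. Put $a=(B^{-1}\sum x_b^r)^{1/r}$ and $\widehat a=(B^{-1}\sum Z_b)_+^{1/r}$. With probability at least $1-2^{-r}/\Lambda$,*
$$|\widehat a-a|\le4^r\sqrt{\Lambda v}\,B^{-1/(2r)} .$$

*Proof.* Put $\nu=\sqrt v\,B^{-1/(2r)}$. The binomial theorem gives $\operatorname{Var}Z_b\le2^r(vx_b^{2r-2}+v^r)$. Since $2r-2\ge r$, we have $\sum x_b^{2r-2}\le(Ba^r)^{2-2/r}$. Hence the average of the $Z_b$ has variance at most
$$2^r\big(vB^{-2/r}a^{2r-2}+v^r/B\big)\le2^r\nu^2(a+\nu)^{2r-2}.$$
By Chebyshev's inequality, with the stated probability,
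$$|\widehat a^r-a^r|\le2^r\sqrt\Lambda\,\nu(a+\nu)^{r-1}.$$
If $|\widehat a-a|\le\nu$, the claim holds. Otherwise $\max(a,\widehat a)\ge(a+\nu)/2$, and the claim follows from $|\widehat a^r-a^r|\ge|\widehat a-a|\max(a,\widehat a)^{r-1}$. ∎

*Proof of Theorem 1.* We use four events, each with failure probability at most $\delta/4$.

First, for each nonzero weight $w$, put $U_{b,w}=\mathbb E[w(X)^2R^2\mid\mathcal T_b]/\|w\|_{L^2}^2$. Jensen's inequality and Assumption 1 give $\mathbb E\exp(U_{b,w}/V)\le2$. There are at most $2(J+1)$ weights. So, with the required probability, $U_{b,w}\le V\log(\Lambda B)$ for all $b$ and $w$.

Second, condition on all the $\mathcal T_b$, on the first event. The blocks are independent, with mean $x_b=\int w\Delta_b$ and variance at most $v=2r\|w\|_{L^2}^2V\log(\Lambda B)/T$. Thus Lemma 3 applies to $Z^b_{w,r}$. A union bound over $w$ and $r$ gives
$$|\widehat a_{w,r}-a_{w,r}|\le e_{w,r}\quad\text{for all }w,r,\qquad\text{where } a_{w,r}^r=\frac1B\sum_b\Big(\int w\Delta_b\Big)^r. \tag{5}$$

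Third, (1) and Markov's inequality give
$$\frac1B\sum_b(\Delta_b(0)-\Delta_{b,h_*})^2\le\frac{4C_K^2L^2h_*^{2s}}\delta .$$

Fourth, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $|\Delta_b(0)|$ is uniformly within $\alpha-\alpha'$ of the true one.

On the intersection, fix $h$ and $\eta$. The empirical law of $(\Delta_{b,h})_b$ belongs to $\mathcal G_h$. The empirical $L^2$ norm of $\Delta_b(0)-\Delta_{b,h}$ is at most $\widehat u_h$. So the fraction of tasks for which $|\Delta_b(0)|$ exceeds the expression in braces in (2) is at most $(\alpha'-\eta)+\eta$. By the fourth event, this expression is at least $q_\alpha(Q)$. This holds for all $h$ and $\eta$. ∎

### 4.2 Proof of Lemma 1

Call a polynomial *admissible for $c$* if it satisfies the constraints in part (a).

(a) Let $\mathcal M\subset\mathbb R^k$ be the convex set of vectors $(\int x^2dH,\ldots,\int x^{2k}dH)$, with $H$ symmetric and finitely supported. The moment vector $m(G)$ lies in its interior. Otherwise, a separating hyperplane would give a nonzero polynomial $p\ge0$ with $\int p\,dG\le0$.

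For $m\in\mathcal M$, let $\mathcal V(m)$ be the supremum of $H(|x|\ge c)$ over such $H$ with moment vector $m$. This function is bounded and concave. It therefore has an affine majorant $A$ with $A(m(G))=\mathcal V(m(G))$. Evaluating at $H=(\delta_x+\delta_{-x})/2$ shows that $p(x)=A(x^2,\ldots,x^{2k})$ is admissible, and $\int p\,dG=\Pi_k(c)$. Every admissible polynomial has integral at least $\Pi_k(c)$.

(b) Nonnegative polynomials of degree at most $2k$ with $\int p\,dG\le1$ have bounded coefficients. If $p$ is admissible for $c$, then $p(xc/c')$ is admissible for $c'$. These two facts give continuity.

Suppose that $c'<c$ and $\Pi_k(c')=\Pi_k(c)<1$. Let $p$ be optimal for $c'$. Then $p$ is nonconstant and is also optimal for $c$. Regard it as a polynomial of degree $D\le k$ in $u=x^2$.

Let $u_1<\cdots<u_N$ consist of the zeros of $p$ in $[0,c^2]$ and the solutions of $p=1$ in $[c^2,\infty)$. Let $n_i$ be their multiplicities. Since $p\ge0$ on $[0,\infty)$ and $p\ge1$ on $[c'^2,\infty)$, every positive $u_i$ is a strict local minimum, so its multiplicity is even. Also $p(u_i)\le p(u_{i+1})$, so $p$ has a local maximum strictly between consecutive points.

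Counting the zeros of $p'$ gives $\sum(n_i-1)+N-1\le D-1$. Hence $p_0(u)=\prod(u-u_i)^{n_i}$ has degree at most $D$ and is nonnegative on $[0,\infty)$. The ratio $p_0/p$ is bounded on $[0,c^2]$, and $p_0/(p-1)$ is bounded on $[c^2,\infty)$. So $p-\eta p_0$ is admissible for $c$ when $\eta>0$ is small, and it has a smaller integral. This is a contradiction.

The equation $\Pi_k(c)=\alpha$ has a solution because $G(|x|\ge c)\le\Pi_k(c)\le c^{-2}\int x^2dG$.

(c) A polynomial cannot equal $1\{|x|\ge c\}$ almost everywhere. So $\Pi_k(c)>G(|x|\ge c)$, and hence $c_k>q_\alpha(G)$. Clearly $\Pi_k$ is nonincreasing in $k$. Since $G$ is determined by its moments, any laws $H_k$ matching its first $2k$ moments converge weakly to $G$. Hence $\Pi_k(c)\to G(|x|\ge c)$, and $c_k\to q_\alpha(G)$.

(d) The formulas for $c_1$ and $c_2$ follow from Markov's and Cantelli's inequalities for $x^2$, which has mean $1$ and variance $2$. They are attained when $x^2$ is supported on $\{0,c^2\}$ and on $\{1-2/(c^2-1),c^2\}$, respectively. The second law requires $c^2\ge3$, which corresponds to $\alpha\le1/3$.

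Put $\epsilon_k=\alpha-G(|x|\ge c_k)$. Since $z<c_k\le c_1$, we have $\epsilon_k\asymp c_k-z$.

For the upper bound we use the Chebyshev–Markov–Stieltjes inequality (Akhiezer, 1965, §2.5; Lindsay and Basak, 2000). If $H$ and $G$ share moments through order $2k$, their distribution functions differ at $x$ by at most $(\sum_{j\le k}p_j(x)^2)^{-1}$, where the $p_j$ are the orthonormal polynomials of $G$. For Hermite polynomials, this sum is of order $\sqrt k$ uniformly on compact sets (Szegő, 1975, §8.22). Thus $\epsilon_k\le Ck^{-1/2}$.

For the lower bound, let $p$ be optimal for $c_k$. Choose $y\in[4\sqrt k,4\sqrt k+\pi/z]$ with $|\sin(yc_k)|=1$. Since $p-1\{|x|\ge c_k\}$ is nonnegative and has integral $\epsilon_k$,
$$\epsilon_k\ge\Big|\int_{|x|\ge c_k}\cos(yx)\,dG\Big|-\Big|\int p(x)\cos(yx)\,dG\Big| .$$
Two integrations by parts show that the first term is $2\phi(c_k)/y+O(y^{-2})$.

Gaussian hypercontractivity gives $\|p\|_{L^4(G)}\le3^k\|p\|_{L^2(G)}$ (Janson, 1997, Theorem 5.10). By Hölder's inequality, $\|p\|_{L^2(G)}\le9^k\|p\|_{L^1(G)}\le9^k$. The projection of $e^{iyx}$ onto polynomials of degree at most $2k$ has squared norm
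$$e^{-y^2}\sum_{j\le2k}\frac{y^{2j}}{j!}\le4^ke^{-y^2/2}.$$
So the second term is at most $(18e^{-4})^k$. Therefore $\epsilon_k\gtrsim k^{-1/2}$ for large $k$, and part (c) covers the remaining values. ∎

### 4.3 Proofs for Section 3.2

*Proof of Theorem 2.* By (3), $\Lambda=B^{o(1)}$, $\alpha'\to\alpha$, and (5) holds with probability tending to one. Let $h$ be the largest element of $\mathcal H$ not exceeding $\max(h_*,\ell/\log B)$. Then $h\ge\ell/(2\log B)$.

We have $\|\Delta_h-\Delta(0)\|_2=o(\rho)$. If $h=h_*$, this follows from (1) and $h_*^s\le\omega$. Otherwise it follows from Assumption 3. Also $\|\Delta_h\|_r=O(\rho)$ for every $r$. Hence $\Delta_h/\rho\to G$ with all moments. By Chebyshev's inequality, $a_{K_h,r}^r/\rho^r\to\int x^rdG$ in probability for every even $r$.

For even $r\le2k$,
$$e_{K_h,r}/\rho\le B^{o(1)}(B\,\mathrm{snr}^r)^{-1/(2r)}\le B^{o(1)-\zeta/(2r)}\to0 .$$
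It follows that
$$\sup_{H\in\mathcal G_h}\Big|\int(x/\rho)^rdH-\int x^rdG\Big|=o_{\mathbb P}(1),\qquad r=2,4,\ldots,2k. \tag{6}$$

Next, $\|\Delta_{h_*}-\Delta_h\|_2=o(\rho)$, so $a_{K_{h_*}-K_h,2}=o_{\mathbb P}(\rho)$. Since $(Th_*^d)^{-1/2}B^{-1/4}\asymp\omega$, the other contributions to $\widehat u_h$ are at most $B^{o(1)}\omega=o(\rho)$. Thus $\widehat u_h=o_{\mathbb P}(\rho)$.

Fix $c>c_k$. Lemma 1 gives $\eta>0$ and a polynomial $p$, admissible for $c$, with $\int p\,dG<\alpha-2\eta$. By (6), with probability tending to one, every $H\in\mathcal G_h$ satisfies
$$H(|x|\ge c\rho)\le\int p(x/\rho)\,dH\le\alpha'-\eta .$$
Hence $\widehat q\le c\rho+o_{\mathbb P}(\rho)$. Now let $c\downarrow c_k$. ∎

**Lemma 4.** *Let $H_0,H_1$ be symmetric sub-Gaussian laws whose moments agree through order $2k$, where $k\ge0$. Let $(g,g_0)$ be random functions with $\|g\|_\infty\le A$ and $\|g\|_{L^2}^2\le D$. Let $P_i$ be the law of $T$ observations $(X,\xi g(X)+g_0(X)+\varepsilon)$ from one task, where $\xi\sim H_i$ is independent of $(g,g_0)$ and the noise is independent $N(0,\sigma^2)$. Then*
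$$\mathrm{TV}(P_0^{\otimes B},P_1^{\otimes B})^2\le CB\,TD\,\max(TD,A^2)^{2k+1},$$
*where $C$ depends only on $H_0,H_1,k,\sigma$.*

*Proof.* Reveal $(g,g_0)$ and the design, whose law is the same under both hypotheses. A sufficient statistic is then $N(\sqrt I\xi,1)$, where $I=\sigma^{-2}\sum_ig(X_i)^2$. Let $p_0,p_1$ be its two mixture densities, and write $m_r$ for the moment of order $r$.

Jensen's inequality gives $p_0\ge\phi\exp(-Im_2(H_0)/2)$. Odd moments vanish, so the Hermite expansion yields
$$\int\frac{(p_1-p_0)^2}{p_0}\le e^{Im_2(H_0)/2}\sum_{r\ge2k+2}\frac{I^r\,(m_r(H_1)-m_r(H_0))^2}{r!}.$$
Sub-Gaussianity gives $m_r^2/r!\le C^r$. So the conditional squared Hellinger distance is at most $CI^{2k+2}$ when $I$ is below a fixed constant. The same bound holds for larger $I$, because the distance is bounded.

Rosenthal's inequality for nonnegative summands gives
$$\mathbb EI^{2k+2}\le C\big\{(TD)^{2k+2}+TD\,A^{4k+2}\big\}.$$
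Finally, squared Hellinger distance is subadditive over independent tasks and dominates squared total variation. ∎

*Proof of Theorem 3.* (a) Choose $c'\in(c,c_k)$ with $c'>0$. By Lemma 1(b), there is a symmetric, finitely supported law $G'$ that matches $G$ through order $2k$ and has $G'(|x|\ge c')>\alpha$. Let $Q'$ be the model with the same noise and with error $\Delta'=\xi'g+g_0$, where $\xi'\sim G'$ is independent of everything else.

We check that $Q'\in\mathcal Q(V,L)$ for large $n$. Given $X=x$, the two residuals can be coupled to differ by $(\xi'-\xi)g(x)$, whose sub-Gaussian norm is $O(\rho)$. The triangle inequality for that norm gives Assumption 1.

Since $k\ge1$, we have $\mathbb E\Delta'(x)\Delta'(y)=\mathbb E\Delta(x)\Delta(y)$ for all $x,y$. So $\Delta(x)\mapsto\Delta'(x)$ extends to an isometry between the closed linear spans of the two processes. Project the coefficients of $P$ onto the first span and apply this isometry. The resulting polynomial verifies Assumption 2 for $\Delta'$.

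Since $\Delta'(0)/\rho\to G'$, we have
$$\liminf\mathbb P(|\Delta'(0)|>c\rho)\ge G'(|x|\ge c')>\alpha. \tag{7}$$
Thus $q_\alpha(Q')>c\rho$ eventually, and honesty gives $\mathbb P_{Q'}(\tilde q\le c\rho)\le\delta$. By Lemma 4, the calibration data under $Q$ and $Q'$ have total variation distance $o(1)$. This proves the first claim.

Marginal coverage under $Q'$ is at most $\mathbb P(|\Delta'(0)|\le c\rho)+\mathbb P_Q(\tilde q>c\rho)+o(1)$. Together with (7), this proves the second claim.

(b) We may take $c>0$. Let $\varphi$ be smooth and supported in $\mathcal X$, with $0\le\varphi\le1$ and $\varphi=1$ on $|x|\le1/4$. Put $A=2c\rho$ and $h=4(2A/L)^{1/s}$. Define
$$\Delta'=\Delta+\xi'A\varphi(\cdot/h),$$
where $\xi'$ is an independent random sign. Since $|A\varphi(x/h)-A|\le(L/2)|x|^s$ and $A\to0$, the new model $Q'$ lies in $\mathcal Q(V,L)$ for large $n$. Also $\mathbb P(|\Delta'(0)|\ge A)\ge1/2>\alpha$, so $q_\alpha(Q')\ge A$.

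Apply Lemma 4 with $k=0$, $H_0=\delta_0$ and $D=A^2h^d$. The condition $T\rho^{d/s}\ge1$ gives $TD\gtrsim A^2$. The squared total variation distance is therefore at most
$$CB\big(T\rho^{2+d/s}\big)^2=C(\rho/\omega)^{2(2s+d)/s}\to0 .$$
Conclude as in (a). ∎

*Proof of Theorem 4.* Let $\mathrm{He}_r$ be the monic Hermite polynomial, and put $Z_r^b=\sigma^r\mathrm{He}_r(R_b/\sigma)$. Given $\Theta_b$, this variable has mean $\Theta_b^r$ and variance
$$\sum_{i=1}^r\binom ri^2i!\,\sigma^{2i}\Theta_b^{2r-2i}\le(\Theta_b^2+r\sigma^2)^r-\Theta_b^{2r}.$$
Apply Lemma 3 with $v=r\sigma^2$ and $\Lambda=1/\delta$. Let $\mathcal G$ be the set of laws whose $L^r$ norms lie within $e_r=4^r\sigma\sqrt{r/\delta}\,B^{-1/(2r)}$ of the resulting estimates, for all even $r\le B$. Define $\widehat q_1=\sup_{H\in\mathcal G}q_{\alpha'}(H)$, with $\widehat q_1=\infty$ if $\alpha'\le0$.

With probability at least $1-\delta/3$, the set $\mathcal G$ contains the empirical law of the $\Theta_b$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives honesty.

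In (a), $e_r/\rho=B^{o(1)}(B\rho^{2r})^{-1/(2r)}\to0$ for $r\le2k$. So (6) holds for $\mathcal G$, and the last step in the proof of Theorem 2 applies.

In (b), replace $\xi$ by $\xi'\sim G'$ as in Theorem 3(a), so that (7) holds for the new value of $\Theta$. Given $(X,g,g_0)$, the proof of Lemma 4 applies with $I=g^2/\sigma^2\le C\rho^2$. The squared total variation distance is at most $CB\rho^{4k+4}\to0$. ∎

### 4.4 Proofs for Section 3.3

*Proof of Lemma 2.* Let $\Psi(x)=(\sqrt{\lambda_j}e_j(x))_j$ and $\Sigma=\operatorname{diag}(\lambda_j)$. With $X_1,\ldots,X_n$ the context design, put
$$S=\mathrm{Id}+n\Sigma/\sigma^2,\qquad\widehat S=\mathrm{Id}+\sigma^{-2}\sum_{i\le n}\Psi(X_i)\Psi(X_i)^\top .$$
Given the context, $\Delta_*=f-M_*$ is a centred Gaussian process with covariance $C_n(x,y)=\Psi(x)^\top\widehat S^{-1}\Psi(y)$.

Since $\widehat S\succeq\mathrm{Id}$, the variance of $\Delta_*(x)$ is at most $\sum\lambda_j$. This gives Assumption 1 for $M_*$. Taylor expansion of the trigonometric functions gives a vector-valued polynomial $\Psi_0$ of degree less than $s$ with
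$$\|\Psi(x)-\Psi_0(x)\|^2\le C|x|^{2s}\sum_j\lambda_j|j|^{2s}.$$
The sum is finite because $s<t$. Together with $\widehat S\succeq\mathrm{Id}$, this gives Assumption 2 for $M_*$.

For every $x$, $\|S^{-1/2}\Psi(x)\|^2=\rho^2$. Thus $E_n=S^{-1/2}\widehat SS^{-1/2}-\mathrm{Id}$ is a sum of $n$ independent centred operators, each of Hilbert–Schmidt norm at most $2\rho^2/\sigma^2$. Hoeffding's inequality in Hilbert space (Pinelis, 1994, Theorem 3.5) gives
$$\mathbb P\big(\|E_n\|_{\rm HS}>1/\log n\big)\le2\exp\Big(-\frac{\sigma^4}{8n\rho^4\log^2n}\Big).$$
As $t>d/2$, the quantity $n\rho^4$ decays polynomially. So this probability is smaller than every power of $1/n$, and the exceptional event contributes negligibly to all moments below.

Off the exceptional event, $\widehat S^{-1}$ lies between two multiples $(1+o(1))S^{-1}$. Hence $C_n(x,x)=(1+o(1))\rho^2$ uniformly in $x$. The conditional variance of $\Delta_*(x)-\Delta_*(0)$ is at most
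$$C\sum_j\min(1/n,\lambda_j)\,|j|\,|x|\le C\rho^2|x|/\ell ,$$
where we used $t>1/2$. This proves Assumption 3 for $M_*$, and hence for every near-Bayes predictor.

Off the exceptional event, put
$$\xi=\frac{\Delta_*(0)}{\sqrt{C_n(0,0)}},\qquad g=\frac{C_n(\cdot,0)}{\sqrt{C_n(0,0)}},\qquad g_0=\Delta-\xi g .$$
On the exceptional event, put $g=0$ and $g_0=\Delta$, and let $\xi$ be an independent standard normal variable. By Gaussian regression, $\xi\sim N(0,1)$ is independent of $(g,g_0)$.

We have $g(0)/\rho\to1$ in probability, $g_0(0)=o_{\mathbb P}(\rho)$, and $\|g\|_\infty\le2\rho$. Off the exceptional event, $\Sigma\preceq(\sigma^2/n)S\preceq(2\sigma^2/n)\widehat S$, so
$$\|g\|_{L^2}^2=\frac{\Psi(0)^\top\widehat S^{-1}\Sigma\widehat S^{-1}\Psi(0)}{C_n(0,0)}\le\frac{2\sigma^2}n .$$
Since $\rho^2\ell^d\asymp1/n$, Assumption 4 holds and $\mathrm{snr}\asymp T/n$. The conditions on $\Theta$ follow from the same construction at the point $X$, with $g=\sqrt{C_n(X,X)}$. ∎

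*Proof of Theorem 5.* We have $\rho/\omega=n^{(\beta-\beta_0)s/(2(2s+d))+o(1)}$ and $\mathrm{snr}=n^{\tau-1+o(1)}$. The lower bound on $\tau$ gives $T\rho^{d/s}\to\infty$. Since $s<t$, it also gives $T\ell^d\to\infty$.

Part (a) is Theorem 3(b). In (b), $k\ge1$ because $\beta_0>2(1-\tau)$, so Theorems 2 and 3(a) apply. In (c), Theorem 2 applies for every $k$, and $c_k\downarrow z$. The matching lower bound follows from honesty, since $q_\alpha(Q)=(z+o(1))\rho$. ∎

*Proof of Theorem 6.* Suppose the length bound holds along a subsequence. Put $v_n=C_n(0,0)$ and $Z=\Delta_*(0)/\sqrt{v_n}$ for the new task. Under $F$, the variable $Z$ is standard normal and independent of all observed data, and $v_n/\rho^2\to1$ in probability.

*Step 1: the set must agree with the Bayes interval.* Choose $\eta_n\to0$ so that $|\mathcal C|\le(2z+\eta_n)\sqrt{v_n}$ with probability tending to one. On this event let $\mathcal C'=(\mathcal C-M_*(\widehat\pi_n,0))/\sqrt{v_n}$, and otherwise let $\mathcal C'$ be empty. Then
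$$\mathbb E\int_{\mathcal C'\triangle[-z,z]}|\phi(x)-\phi(z)|\,dx=\phi(z)\big(\mathbb E|\mathcal C'|-2z\big)-\big\{\mathbb P(Z\in\mathcal C')-(1-\alpha)\big\}\le o(1).$$
Outside any fixed neighbourhood of $\pm z$, the density $\phi(x)$ is at most a constant times $|\phi(x)-\phi(z)|$. Hence
$$\mathbb P_F\big(1\{f_{\rm new}(0)\in\mathcal C\}\ne1\{|Z|\le z\}\big)\to0. \tag{8}$$

*Step 2: a direction that short tasks barely measure.* We have
$$\|S^{-1}\Psi(0)\|^2=\sum_j\frac{\lambda_j}{(1+n\lambda_j/\sigma^2)^2}\asymp\rho^2,$$
where the lower bound comes from the frequencies $|j|\ge1/\ell$. Put $a=S^{-1}\Psi(0)/\|S^{-1}\Psi(0)\|$, $\xi=\sum_ja_j\theta_j$ and $g(x)=a^\top\Psi(x)$. Then $f=\xi g+g_0$, with $g_0$ independent of $\xi\sim N(0,1)$.

The Cauchy–Schwarz inequality gives $\|g\|_\infty\le C\rho$. The bound $\Sigma\preceq(\sigma^2/n)S$ gives $\|g\|_{L^2}^2\le C/n$.

Given the design of the new context, $(\xi,Z)$ is bivariate normal with correlation $a^\top\widehat S^{-1}\Psi(0)/\sqrt{v_n}$. Since $\|S^{-1/2}a\|\le1$ and $\|E_n\|=o_{\mathbb P}(1)$, this correlation equals $\|S^{-1}\Psi(0)\|/\rho+o_{\mathbb P}(1)$. Pass to a further subsequence along which it converges in probability to some $\gamma\in(0,1]$. With $N$ standard normal, define
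$$\psi(x)=\mathbb P\big(|\gamma x+\sqrt{1-\gamma^2}\,N|\le z\big).$$
This function is even, bounded and nonconstant, so it is not almost everywhere equal to a polynomial.

*Step 3: a prior under which the Bayes interval undercovers.* Choose $k\ge1$ so large that $B(m/n)\max(m/n,\rho^2)^{2k+1}\to0$. By the Hahn–Banach theorem in $L^1(\phi)$, there is a function $\chi$ with $|\chi|\le1$ that is orthogonal to all polynomials of degree at most $2k+1$ and has $\int\chi\psi\phi<0$. Replacing $\chi$ by its even part preserves these properties.

Let $dF'=(1+\chi(\xi))\,dF$. This prior has the same mean and covariance as $F$, and its density is at most $2$. By Lemma 4 with $T=m$, the training data under $F$ and $F'$ have total variation distance $o(1)$. By (8) and bounded convergence,
$$\mathbb P_{F'}\big(f_{\rm new}(0)\in\mathcal C\big)=\mathbb E_F\big[(1+\chi(\xi))1\{|Z|\le z\}\big]+o(1)\to1-\alpha+\int\chi\psi\phi<1-\alpha .$$
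This contradicts the assumed coverage. ∎
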